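# The rate of global adaptive smoothing: A disproof and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Giordano & Parrella (2014) states that a neural network plug-in bandwidth has relative error $O_p(n^{-2/5}\log n)$, uniformly in the width of a rolling window, when the regression function has two continuous derivatives. We show that this is false: no bandwidth selector has this property, even for Gaussian errors and four derivatives. We then give a short, self-contained proof of a corrected theorem. It keeps the plug-in formula and the network architecture, changes the training criterion, adds regularity conditions on the design, kernel and activation, and compares with the best bandwidth in a shrinking range. The relative error is $O_p(n^{-2/5}\sqrt{\log n})$, uniformly over widths bounded away from zero, if the regression function has seven continuous derivatives and is not linear on the smallest window. With twelve derivatives, nonzero curvature at the centre and a floor on the width used by the selector, the bound holds over all widths. For these two-sided bounds, neither integer can be lowered.

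**AMS 2000 subject classifications:** 62G08, 62G20.

## 1. Aims and motivations

Consider a sample from the regression model
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
and the local linear estimator $\hat m(u;h)$ with bandwidth $h$. The Global Adaptive Smoothing (GAS) method of Giordano & Parrella (2014) chooses $h$ on a window of width $a$ around a point $x$. It fits a neural network by least squares and plugs the second derivative of the network into the asymptotically optimal bandwidth.

Write $\hat h_a$ for the result, and $h_a^*$ for the minimizer of the conditional mean integrated squared error (MISE) on the window. Theorem 1 of that paper states that
$$\sup_{a>0}\left\{\frac{\hat h_a-h_a^*}{h_a^*}\right\}=O_p(r_n),\qquad r_n=n^{-2/5}\log n. \tag{1}$$
Its conditions on the model are i.i.d. centred errors with four moments, an independent i.i.d. design with positive bounded density, and a continuous $m''$ that vanishes identically on no window.

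This work set out to simplify the proof of (1). **No proof at full strength is possible, because (1) is false under those conditions.** The published argument fails in its Lemma 3, which bounds the $L^2$ error of a derivative by a constant times the $L^2$ error of the function. The functions $\omega^{-1}\sin(\omega u)$ show that there is no such constant. Theorem 1 below shows that the gap cannot be filled, whatever selector is used.

Our second aim is to recover the rate by a simple argument. Theorem 2 does so, with the following changes to the original statement.

- The function $m$ has seven continuous derivatives and $a$ is bounded away from zero. Alternatively, $m$ has twelve, $m''(x)\ne0$, and all widths are allowed, but the selector uses the width $\max(a,n^{-1/5})$.
- The network is trained on binned residuals with a derivative penalty. Its activation is smooth, and its size is at least of order $(n/\log n)^{1/2}$.
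- The design density is $C^2$ around the region of estimation, the kernel is continuous and is $C^2$ on $[-1,1]$, and the MISE is minimized over a shrinking range of bandwidths.

We prove that the orders seven and twelve are needed for the two-sided bound, and that the original formula must be altered for very small windows. We do not claim that the other changes are necessary. In particular, we do not decide whether the least squares network attains the rate for very smooth $m$.

The proof of Theorem 2 consists of three lemmas and one integration by parts, and its only substantial probabilistic tool is Bernstein's inequality. It uses none of the results on which the original argument rests: the network approximation bounds of Barron (1993) and Hornik *et al.* (1994), the sieve theory of Chen & Shen (1998), and the bandwidth expansion of Fan *et al.* (1996).

Section 2 defines the bandwidths and section 3 the pilot estimator. Section 4 discusses earlier work and states the two theorems. Section 5 treats the local bandwidth. The appendix contains the assumptions and the proofs.

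## 2. The setup: From local to global bandwidths

Let $\chi\subset(0,1)$ be a compact interval and $x$ an interior point of it. Put $I_a=[x-a/2,x+a/2]\cap\chi$, so that $I_a=\chi$ for large $a$, as in the original proof. Write
$$\langle g\rangle_a=\frac1{|I_a|}\int_{I_a}g(u)\,du\quad(a>0),\qquad \langle g\rangle_0=g(x).$$
Let $f$ be the design density, $\sigma^2$ the error variance and $K$ the kernel, with $\mu=\int t^2K(t)\,dt$ and $\nu=\int K^2$. The normalized conditional MISE is
$$M_a(h)=\Big\langle f\cdot E\big[\{\hat m(\cdot\,;h)-m\}^2\mid X_1,\dots,X_n\big]\Big\rangle_a .$$
The squared error is taken to be infinite where the local linear fit is not unique.

Fix a sequence $H_n\to0$ with $n^{1/5}H_n\to\infty$. Unless stated otherwise, $h_a^*$ is any minimizer of $M_a$ over $(0,H_n]$. Its asymptotic counterpart is
$$h_a=\left\{\frac{\nu\sigma^2}{n\mu^2Q_a}\right\}^{1/5},\qquad Q_a=\langle (m'')^2f\rangle_a. \tag{2}$$

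Given a pilot estimator $\hat q$ of $m$, the GAS bandwidth is
$$\hat h_a=\left\{\frac{\nu\hat\sigma^2}{n\mu^2\hat Q_a}\right\}^{1/5},\qquad \hat Q_a=\frac1{n|I_a|}\sum_{i:\,X_i\in I_a}\hat q''(X_i)^2, \tag{3}$$
where $\hat\sigma^2$ is the empirical variance of the residuals $Y_i-\hat q(X_i)$ with $X_i\in[0,1]$. This is formula (19) of Giordano & Parrella (2014) for the local linear estimator, after cancelling common factors.

Throughout, $\|\cdot\|$ is the supremum norm on $[0,1]$, and
$$\gamma=\frac{\log n}{n},\qquad \rho_n=n^{-2/5}\sqrt{\log n}=o(r_n).$$

## 3. The neural network pilot

Let $\mathcal N_d$ be the set of networks
$$q(u)=c_0+\sum_{l=1}^d c_l\,\Gamma(\alpha_lu+\beta_l),$$
where $\Gamma$ is sigmoidal, that is, it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

Suppose that $m$ has $s\ge4$ continuous derivatives. Divide $[0,1]$ into $k=\lceil\gamma^{-1/(2s+1)}\rceil$ bins $J_1,\dots,J_k$ of length $b=1/k$, and define
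$$L_n(q)=\max_{1\le j\le k}\Big|\operatorname*{mean}_{i:\,X_i\in J_j}\{Y_i-q(X_i)\}\Big|+b^s\|q^{(s)}\|,$$
where an empty bin contributes zero. The pilot is any $\hat q\in\mathcal N_d$ such that
$$L_n(\hat q)\le\inf_{q\in\mathcal N_d}L_n(q)+b^s. \tag{4}$$
For a measurable choice, enumerate the networks with rational parameters and take the first that satisfies (4). We make no claim about the cost of computing it.

The penalty supplies the control of derivatives that is missing from the original proof. The criterion is a single-scale version of an idea of Nemirovski (1985) and Davies *et al.* (2009), who combine bounds on local sums of residuals with a smoothness functional. Other regularized networks for derivative estimation are studied by Ding *et al.* (2024) and Li & Lu (2024).

## 4. Theoretical results on the attainable rates

The error of a plug-in selector has two parts. The first is the distance from $h_a$ to $h_a^*$. Fan *et al.* (1996) bound it for the local bandwidth, and Fan & Huang (1999) for the global one. Lemma 2 is a version of these results that is uniform in the window, and we prove it directly.

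The second part comes from estimating $Q_a$. Ruppert *et al.* (1995) obtain the relative rate $n^{-2/7}$ with a local cubic pilot, and Fan & Huang (1999) obtain $n^{-2/5}$ with a pilot of higher order. Huang & Fan (1999) study such quadratic functionals in general, and Cheng (1997) treats boundary effects for their density analogues. Lower bounds for bandwidth selection are given by Hall & Marron (1991) for densities and by Wang & Gasser (1996) for local regression bandwidths.

The statement (1) concerns each fixed $m$, and its supremum has no absolute value. A minimax bound for the absolute error would therefore not refute it. The next theorem deals with both points. A *selector* is any jointly measurable function $\tilde h_a\in[0,\infty]$ of $a$ and the sample.

**Theorem 1.** *Let the $X_i$ be uniform on $[0,1]$ and the $\varepsilon_i$ standard normal, all independent. Let $K$ be the Epanechnikov kernel, $x=1/2$ and $\chi=[x-\kappa,x+\kappa]$, where $\kappa>0$ is a sufficiently small absolute constant. Consider any of the following cases:*

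*i) $s=4$, and $A_n$ is any sequence of nonempty Borel subsets of $(0,\infty)$;*

*ii) $s=6$, and $A_n=\{a\}$ for a fixed $a>0$;*

*iii) $s=11$, and $A_n=\{n^{-1/5}\}$.*

*For every selector there is a fixed $m\in C^s[0,1]$, with $m''>1$, for which*
$$\sup_{a\in A_n}\left\{\frac{\tilde h_a-h_a^*}{h_a^*}\right\}\quad\text{is not } O_p(n^{-2/5}\log n).$$
*The same holds if $h_a^*$ minimizes $M_a$ over all $h>0$.*

**Remark 1.** These models satisfy assumptions (a1)–(a3) and (a5) of Giordano & Parrella (2014), and their other two assumptions concern only the network. Hence case *i)* disproves their Theorem 1, both for $a>0$ and for the compact range of $a$ used in its proof. Windows on which their selector is undefined can be removed from the supremum by setting $\tilde h_a=0$. Case *ii)* with $I_a=\chi$ disproves their Corollary 1.

The corrected theorem uses assumptions (A1)–(A5) of the appendix. In brief, they ask for four error moments, a positive $C^2$ design density, a regular kernel, $m\in C^s[0,1]$ with $s\ge4$, and a smooth network with at least $c(n/\log n)^{1/2}$ nodes.

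**Theorem 2.** *Assume (A1)–(A5). Let $\hat h_a$ be given by (3) with the pilot (4), and let $h_a^*$ minimize $M_a$ over $(0,H_n]$.*

*i) If $a_0>0$ is fixed and $m''\not\equiv0$ on $I_{a_0}$, then*
$$\sup_{a\ge a_0}\left|\frac{\hat h_a}{h_a^*}-1\right|=O_p\big(\gamma^{(s-1)/(2s+1)}+\rho_n\big).$$

*ii) If $m''(x)\ne0$, then*
$$\sup_{a\ge0}\left|\frac{\hat h_{\max(a,\,n^{-1/5})}}{h_a^*}-1\right|=O_p\big(\gamma^{(s-2)/(2s+1)}+\rho_n\big).$$

*In particular, the bound is $O_p(n^{-2/5}\sqrt{\log n})$ in i) when $s\ge7$, and in ii) when $s\ge12$.*

**Remark 2.** Cases *ii)* and *iii)* of Theorem 1 show that, for any selector, 7 and 12 cannot be replaced by smaller integers. The two thresholds have a simple origin. Integration by parts gives, for any $e\in C^2[0,1]$ and $I=[u_1,u_2]$,
$$\int_I\{(m''+e'')^2-(m'')^2\}f=2\big[m''fe'\big]_{u_1}^{u_2}-2\int_I(m''f)'e'+\int_I(e'')^2f. \tag{5}$$
On a fixed window one must thus estimate $m'$ at the endpoints, while on a vanishing window one must estimate $m''(x)$. The optimal exponents for these problems are $(s-1)/(2s+1)$ and $(s-2)/(2s+1)$ (Stone, 1980). They equal $2/5$ at $s=7$ and $s=12$.

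## 5. Further extensions: The local bandwidth

The case $a=0$ gives the bandwidth $h_0^*$ that minimizes the conditional mean squared error at $x$. The following result is the analogue, for the pilot (4), of Theorem 2 of Giordano & Parrella (2014).

**Corollary 1.** *Assume (A1)–(A5) with $s=4$, and $m''(x)\ne0$. If $n^{-1/5}\le a_n\to0$, then, with the pilot (4),*
$$\hat h_{a_n}/h_0^*-1=O_p\big(\gamma^{2/9}+a_n^2\big).$$

**Remark 3.** The floor on the width in Theorem 2 *ii)* cannot simply be dropped, whatever the pilot. Let $D_1<D_2$ be the two smallest distances $|X_i-x|$. The ratio $D_1/D_2$ is asymptotically uniform on $[0,1]$, so $P(D_2>2D_1)\to1/2$. On this event $I_{2D_1}$ and $I_{4D_1}$ contain the same single observation, and (3) gives $\hat h_{4D_1}=2^{1/5}\hat h_{2D_1}$. But $h^*_{4D_1}/h^*_{2D_1}\to1$ in probability by Lemma 2. Without the floor, the supremum of the absolute relative error does not even tend to zero in probability.

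## Appendix: Assumptions and proofs

**Assumptions**

- **(A1)** The pairs $(X_i,\varepsilon_i)$ are i.i.d., $\varepsilon_i$ is independent of $X_i$, $E\varepsilon_i=0$, $\sigma^2>0$ and $E\varepsilon_i^4<\infty$.
- **(A2)** On $[0,1]$, the density $f$ is positive and $C^2$.
- **(A3)** $K$ is a continuous symmetric density on $\mathbb R$, it vanishes outside $(-1,1)$, and its restriction to $[-1,1]$ is $C^2$.
- **(A4)** $m\in C^s[0,1]$ for the integer $s\ge4$ used in (4).
- **(A5)** $\Gamma$ is sigmoidal and $C^\infty$, and $d=d_n\ge c(n/\log n)^{1/2}$ for some $c>0$.

The Epanechnikov kernel and the logistic activation satisfy these conditions. Below, $c$ and $C$ are positive constants that may depend on the model, but not on $n$, $a$, $u$ or $h$. The sample size is always taken large enough.

We use Bernstein's inequality in the following form. If $\xi_1,\dots,\xi_N$ are independent and centred, with $|\xi_i|\le B$ and variances at most $v$, then their mean satisfies
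$$P(|\bar\xi|>t)\le2\exp\{-Nt^2/(2v+2Bt/3)\}.$$

The first lemma is a standard oscillation bound; compare Stute (1982). Write $TV(g)$ for the total variation of $g$ on $\mathbb R$.

**Lemma 1.** *Under (A1) and (A2) there are events $E_n$, depending only on the design, with $P(E_n)\to1$, on which*
$$\Big|\frac1n\sum_{i=1}^ng(X_i)-\int gf\Big|\le C\,TV(g)\sqrt{\delta\gamma}$$
*simultaneously for all $\delta\ge\gamma$ and all $g$ vanishing outside a subinterval of $[0,1]$ of length at most $\delta$.*

*Proof.* By Bernstein's inequality, the empirical and true probabilities of an interval $J\subset[0,1]$ differ by at most $C(\sqrt{|J|\gamma}+\gamma)$, except with probability $2n^{-3}$. Take a union bound over the $O(n^2)$ intervals with endpoints in $n^{-1}\mathbb Z$. Approximation from inside and outside extends the bound to all $J$, at a cost $O(1/n)$.

On its supporting interval, $g$ is a difference of two nonnegative monotone functions bounded by $2TV(g)$. Each is the integral of the indicators of its upper level sets, which are intervals of length at most $\delta$. Integrating the bound for intervals proves the claim. □

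**Lemma 2.** *Assume (A1)–(A3) and $m\in C^4[0,1]$. Let $A\subset[0,\infty)$ satisfy $\inf_{a\in A}Q_a>0$. On $E_n$, for all $a\in A$, the minimum of $M_a$ over $(0,H_n]$ is attained and is at most $Cn^{-4/5}$, and every minimizer satisfies*
$$|h_a^*/h_a-1|\le C\rho_n.$$

*Proof.* Let $u\in\chi$ and $n^{-1/2}\le h\le H_n$. Put $\eta=h^2+\sqrt{\gamma/h}$, which tends to zero uniformly on this range. With $t_i=(X_i-u)/h$, define
$$Z[\phi,g]=\frac1{nh}\sum_i\phi(t_i)g(X_i).$$
Suppose that $\phi$ has bounded variation and support in $[-1,1]$, and that $\|g\|_{C^2}\le C$. By Lemma 1,
$$Z[\phi,g]=\int\phi(t)(gf)(u+ht)\,dt+O(\sqrt{\gamma/h}).$$
Taylor's formula then gives
$$Z[\phi,g]=(gf)(u)\int\phi+O(\eta)\quad(\phi\text{ even}),\qquad Z[\phi,g]=O(\sqrt\eta)\quad(\phi\text{ odd}). \tag{6}$$

If $\phi$ is $t^jK$ or $t^jK^2$, then $Z[\phi,g]$ is Lipschitz in $h$, and almost everywhere
$$h\,\partial_hZ[\phi,g]=-Z[(t\phi)',g].$$
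The function $(t\phi)'$ has bounded variation, the same parity as $\phi$, and integral zero. Applying (6) to it shows that, for these $\phi$, *the remainders in (6) keep their orders under $h\partial_h$*.

Write $m(y)=m(u)+m'(u)(y-u)+(y-u)^2g_u(y)$, where
$$g_u(y)=\int_0^1(1-\tau)\,m''(u+\tau(y-u))\,d\tau .$$
Then $\|g_u\|_{C^2}\le C$ and $g_u(u)=m''(u)/2$. Set
$$S_j=Z[t^jK,1],\quad T_j=Z[t^jK^2,1],\quad R_j=Z[t^{j+2}K,g_u],\quad \Delta=S_0S_2-S_1^2.$$
The local linear weights are $w_i=K(t_i)(S_2-S_1t_i)/(nh\Delta)$, and they reproduce linear functions. The conditional bias and variance are therefore
$$h^2\,\frac{S_2R_0-S_1R_1}{\Delta}\qquad\text{and}\qquad\frac{\sigma^2}{nh}\,\frac{S_2^2T_0-2S_1S_2T_1+S_1^2T_2}{\Delta^2}.$$

The odd sums $S_1,T_1,R_1$ occur only in pairs. By (6), $\Delta=\mu f(u)^2+O(\eta)$, and the two quotients are $\mu m''(u)/2+O(\eta)$ and $\nu/f(u)+O(\eta)$. By the product and quotient rules, these remainders stay $O(\eta)$ under $h\partial_h$. Averaging over $I_a$ yields
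$$M_a(h)=h^4\{\mu^2Q_a/4+e_1(h)\}+\frac{\nu\sigma^2+e_2(h)}{nh},$$
where the $e_j$ are Lipschitz and $|e_j|+|he_j'|\le C\eta$ almost everywhere. Consequently, almost everywhere,
$$\frac{nh^2}{\nu\sigma^2}\,M_a'(h)=(h/h_a)^5\{1+O(\eta)\}-1+O(\eta).$$

This is negative for $h\le h_a/2$ and positive for $h\ge2h_a$. In between we have $\eta\le C\rho_n$, because $h_a\asymp n^{-1/5}$ uniformly on $A$. Thus, on $[n^{-1/2},H_n]$, the function $M_a$ decreases strictly up to $h_a(1-C\rho_n)$ and increases strictly from $h_a(1+C\rho_n)$. Also $M_a(h_a)\le Cn^{-4/5}$.

Finally let $h<n^{-1/2}$. Where the fit is unique, its weights sum to one, and by Lemma 1 at most $C\sqrt n$ of them are nonzero. The Cauchy–Schwarz inequality gives $\sum w_i^2\ge cn^{-1/2}$. Hence $M_a(h)\ge cn^{-1/2}$, and $h$ is not a minimizer. □

**Lemma 3.** *Under (A1), (A2), (A4) and (A5), with probability tending to one,*
$$\|\hat q^{(j)}-m^{(j)}\|\le Cb^{s-j},\qquad 0\le j\le s.$$

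*Proof.* *Step 1: a comparison network.* Let $B(u)=E\,m(\mathrm{Bin}(d,u)/d)$ be the Bernstein polynomial of $m$. Taylor's formula gives $\|B-m\|\le\|m''\|/(8d)\le Cb^s$. The derivative $B^{(s)}$ is $d!/(d-s)!$ times an average of $s$-th differences of $m$ with step $1/d$. Hence $\|B^{(s)}\|\le\|m^{(s)}\|$.

We pass from polynomials to networks by a known device (Leshno *et al.*, 1993; Mhaskar, 1996). As $\Gamma$ is not a polynomial, $\Gamma^{(d)}$ has no zero on some interval. By Rolle's theorem, the lower derivatives have finitely many zeros there. Choose $\beta$ with $\Gamma^{(j)}(\beta)\neq0$ for $1\le j\le d$. As $t\to0$,
$$t^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl\Gamma(\beta+ltu)=u^j\int_{[0,1]^j}\Gamma^{(j)}\big(\beta+tu(v_1+\dots+v_j)\big)\,dv\;\longrightarrow\;\Gamma^{(j)}(\beta)u^j$$
in $C^s[0,1]$. All the left sides use the same $d$ nodes and a constant, so $B$ lies in the $C^s$ closure of $\mathcal N_d$. Therefore some $q_0\in\mathcal N_d$ has $\|q_0-m\|\le Cb^s$ and $\|q_0^{(s)}\|\le C$.

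*Step 2: the noise.* On $E_n$, every bin contains at least $cnb$ observations. Let $\varepsilon_i'=\varepsilon_i\mathbb I(|\varepsilon_i|\le n^{1/4})$. Since $E\varepsilon_i^4<\infty$, we have $\varepsilon_i'=\varepsilon_i$ for all $i\le n$ with probability tending to one, and $|E\varepsilon_i'|\le Cn^{-3/4}=o(b^s)$.

Given the design, Bernstein's inequality bounds the probability that a given bin mean of $\varepsilon_i'-E\varepsilon_i'$ exceeds $Tb^s$ in absolute value by
$$2\exp\left\{-\frac{cT^2nb^{2s+1}}{\sigma^2+Tn^{1/4}b^s}\right\}.$$
Here $nb^{2s+1}\asymp\log n$ and $n^{1/4}b^s\to0$, so the bound is at most $2n^{-2}$ for a large constant $T$. With probability tending to one, all bin means of the errors are therefore at most $Cb^s$ in absolute value. On that event,
$$L_n(\hat q)\le L_n(q_0)+b^s\le Cb^s.$$

*Step 3: interpolation.* Put $e=\hat q-m$. By Step 2, $\|e^{(s)}\|\le C$, and every bin mean of the values $e(X_i)$ is at most $Cb^s$ in absolute value. By continuity, every bin contains a point at which $|e|\le Cb^s$.

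In any block of $2s$ consecutive bins, take such a point from every second bin. These $s$ points are at least $b$ apart. By Lagrange's formula, the polynomial $p$ of degree less than $s$ that interpolates $e$ at them satisfies $|p^{(j)}|\le Cb^{s-j}$ on the block.

By Rolle's theorem, each $(e-p)^{(j)}$ with $j<s$ has a zero in the block. Integrating $|(e-p)^{(s)}|\le C$ repeatedly gives $|(e-p)^{(j)}|\le Cb^{s-j}$ there. Such blocks cover $[0,1]$, which proves the lemma. □

**Proof of Theorem 2.** Work on $E_n$ and on the event of Lemma 3, and put $e=\hat q-m$. In both parts, $Q_a$ is bounded away from zero on the stated range of $a$. By Lemma 2 we may replace $h_a^*$ by $h_a$. By (2) and (3), it remains to bound the errors of $\hat\sigma$ and $\hat Q_a$.

The empirical standard deviation is a seminorm, and that of the errors is $\sigma+O_p(n^{-1/2})$ by (A1). Hence
$$|\hat\sigma-\sigma|\le\|e\|+O_p(n^{-1/2})=O_p(\rho_n).$$

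Lemma 3 bounds $\hat q''$ and $\hat q'''$, so the function $(\hat q'')^2\mathbb I_{I_a}$ has total variation at most $C$. Lemma 1 holds for all such functions simultaneously, so it applies to this random one and gives
$$|\hat Q_a-\langle(\hat q'')^2f\rangle_a|\le C\sqrt{\gamma/|I_a|}\le C\rho_n,\qquad a\ge n^{-1/5}.$$

For $a\ge a_0$, identity (5) and Lemma 3 give
$$|\langle(\hat q'')^2f\rangle_a-Q_a|\le C(\|e'\|+\|e''\|^2)\le Cb^{s-1}.$$
This proves *i)*.

For arbitrary $a$, the same difference is at most $C\|e''\|\le Cb^{s-2}$. Small windows are symmetric about $x$, and $(m'')^2f$ is $C^2$, so
$$Q_a=Q_0+O(a^2)\qquad(a\to0). \tag{7}$$
Replacing $a$ by $\max(a,n^{-1/5})$ thus changes $Q_a$ by $O(n^{-2/5})$. This proves *ii)*. □

**Proof of Corollary 1.** Lemma 2 and (7) give $h^*_{a_n}/h_0^*=1+O_p(a_n^2+\rho_n)$. Combine this with Theorem 2 *ii)*. □

The remaining lemma is needed only for the last sentence of Theorem 1.

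**Lemma 4.** *In the model of Theorem 1, let $m\in C^4[0,1]$ and $m''>1$. On $E_n$, for every $a$, the function $M_a$ has the same minimizers over $(0,\infty)$ as over $(0,H_n]$.*

*Proof.* Take $\kappa\le1/4$, $u\in\chi$ and $h\ge H_n$. Put
$$\theta=\min(h,1),\quad z_i=\frac{X_i-u}{\theta},\quad K_i=K\Big(\frac{X_i-u}{h}\Big),\quad U_j=\frac1{n\theta}\sum_iK_iz_i^j.$$
Only terms with $|z_i|\le1$ contribute. By Lemma 1, uniformly in $u$ and $h$,
$$U_j=\int_{-u/\theta}^{(1-u)/\theta}K(\theta z/h)\,z^j\,dz+o(1),\qquad j=0,1,2.$$
For $j=0$ the integral is at most one. For $j=2$ it is at least an absolute constant $c_*>0$, since the range contains $[-1/4,1/4]$. For $j=1$ the integrand is odd and bounded by one. That integral vanishes if $h\le1/4$, and otherwise its absolute value is at most $|1-2u|/\theta\le8\kappa$.

If $\kappa\le c_*/32$, it follows that $|U_1|\le U_2/2$. Since $U_2\le U_0$, the fit is unique and
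$$w_i=\frac{K_i}{n\theta}\,\frac{U_2-U_1z_i}{U_0U_2-U_1^2}\ge\frac{K_i}{2n\theta U_0}.$$
As $g_u\ge1/2$, the bias $\sum w_i(X_i-u)^2g_u(X_i)$ is at least $\theta^2U_2/(4U_0)\ge cH_n^2$. Thus $M_a(h)\ge cH_n^4$, which exceeds the bound $Cn^{-4/5}$ of Lemma 2. □

**Proof of Theorem 1.** We combine Le Cam's method of indistinguishable alternatives with the Baire category argument familiar from the uniform boundedness principle.

Let $\mathcal F=\{m\in C^s[0,1]:m''>1\}$, an open subset of a Banach space. Write $P_m$ for the law of the sample and, displaying the dependence of (2) on $m$, put
$$W_n(m)=\sup_{a\in A_n}\tilde h_a/h_a(m).$$
Suppose that the rate $O_p(r_n)$ holds for every $m\in\mathcal F$. By Lemmas 2 and 4, it follows that $W_n(m)-1=O_p(r_n)$ under each $P_m$. Hence $\mathcal F$ is the union of the sets
$$F_N=\big\{m\in\mathcal F:\ P_m(|W_n(m)-1|>Nr_n)\le1/10\ \text{ for all } n\ge N\big\}.$$

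The Kullback–Leibler divergence between $P_m$ and $P_{m+g}$ is $n\|g\|_2^2/2$, where $\|\cdot\|_2$ is the norm of $L^2[0,1]$. Pinsker's inequality therefore gives
$$\sup_E|P_{m+g}(E)-P_m(E)|\le\tfrac12\sqrt n\,\|g\|_2. \tag{8}$$
If $m_j\to m$ in $\mathcal F$, then $Q_a(m_j)/Q_a(m)\to1$ uniformly in $a$. So $W_n(m_j)\to W_n(m)$ for every fixed sample. By (8) and Fatou's lemma, each $F_N$ is closed in $\mathcal F$. By Baire's theorem, some $F_N$ contains a $C^s$ neighbourhood of some function $m_0$.

For each large $n$ we shall construct a set $G_n$ of at most four functions with two properties:

- **(P1)** $\|g\|_{C^s}\to0$ and $\sqrt n\|g\|_2\to0$, uniformly over $g\in G_n$;
- **(P2)** for every $a\in A_n$, some $g\in G_n$ satisfies $Q_a(m_0+g)-Q_a(m_0)\ge\delta_n$, where $\delta_n/r_n\to\infty$.

These properties give a contradiction. By (P1), all the functions $m_0+g$ eventually lie in $F_N$. By (8), with $P_{m_0}$-probability at least $1/2-o(1)$, the numbers $W_n(m_0)$ and $W_n(m_0+g)$, $g\in G_n$, are all within $Nr_n$ of one. But $Q_a(m_0)\le C$, so (P2) and (2) imply, for every sample,
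$$\max_{g\in G_n}W_n(m_0+g)\ge(1+c\delta_n)^{1/5}\,W_n(m_0).$$
The two statements are incompatible for large $n$.

In all three cases the perturbations have the form
$$g(u)=\lambda\,\Phi(\omega(u-u_0)),\qquad\lambda=\omega^{-s}/\log n,$$
where $\Phi$ and each of its derivatives are bounded. Thus $\|g\|_{C^s}\le C/\log n$. In cases *i)* and *ii)* we apply (5) with $m=m_0$, $e=g$ and $f=1$, and discard its last term, which is nonnegative.

*Case i).* Take $u_0=x$, $\omega=n^{1/8}$ and $\Phi(y)=\int_0^y\phi$, where $\phi$ is one of the four odd functions
$$\pm\sin y,\qquad\pm\tanh y\,\cos y.$$
The primitives are bounded because $1-\tanh y$ is integrable on $(0,\infty)$. Hence $\sqrt n\|g\|_2\le C/\log n$, and (P1) holds.

We may assume $a\le2\kappa$, since $I_a=\chi$ for larger $a$. One of the four functions satisfies
$$\phi(\omega a/2)\ge\tanh(\omega a/2)/\sqrt2\ge c\min(\omega a,1).$$
As $\phi$ is odd and $m_0''>1$, the boundary term in (5) is at least $c\lambda\omega\min(\omega a,1)$.

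The integral $\int_{I_a}m_0'''g'$ is $O(\lambda\omega a)$ directly, and it is $O(\lambda)$ after another integration by parts. It is therefore $O(\lambda\min(\omega a,1))$, which is negligible against the boundary term, uniformly in $a$. Dividing by $a\le1$ gives (P2) with
$$\delta_n=c\lambda\omega=cn^{-3/8}/\log n.$$

*Case ii).* Let $u_0$ be the right endpoint of $I_a$, let $\omega=n^{1/13}$, and take $\Phi$ smooth and compactly supported with $\Phi'(0)=1$. Then $n\|g\|_2^2\le Cn\lambda^2/\omega=C/\log^2n$, so (P1) holds. The boundary term in (5) is at least $2\lambda\omega$, and the next term is $O(\lambda)$. This gives (P2) with $\delta_n=cn^{-5/13}/\log n$.

*Case iii).* Let $u_0=x$ and $\omega=n^{1/23}$, and take $\Phi$ smooth and compactly supported with $\Phi(y)=y^2$ near zero. Again $n\|g\|_2^2\le C/\log^2n$. Since $\omega n^{-1/5}\to0$, we have $g''=2\lambda\omega^2$ throughout the window. As $m_0''>1$, this gives (P2) with $\delta_n=4\lambda\omega^2=4n^{-9/23}/\log n$.

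The exponents $3/8$, $5/13$ and $9/23$ are all smaller than $2/5$, so $\delta_n/r_n\to\infty$ in each case. □
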